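# A Short Proof of the 2-Approximation for Preemptive Generalized Min Sum Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Preemptive Generalized Min Sum Set Cover problem, $n$ elements of unit length are processed on one machine, and processing may be interrupted. Each set $S$ in a given collection has an integer requirement $1\le\kappa(S)\le|S|$, and it is covered once its elements have received $\kappa(S)$ units of processing in total. The objective is the total cover time, with non-negative weights. Im, Sviridenko and van der Zwaan obtained a 2-approximation using a configuration LP, matroid intersection, a flow-based separation oracle and random stretching.

We give a short proof of their theorem that uses none of these tools. We solve the standard time-indexed relaxation, written in polynomial size, and replace the progress of each element by twice its running average, capped at one. The result is a feasible schedule that covers every set before twice its LP cover time. The algorithm is deterministic.

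**Keywords** Set cover · Preemption · Average cover time · Knapsack cover inequalities · Approximation

## 1 Introduction

In Min Sum Set Cover, the input is a ground set $[n]=\{1,\dots,n\}$ and a collection $\mathcal S$ of $m$ subsets of it. An ordering of $[n]$ covers a set at the position of its first element, and one seeks an ordering of minimum total cover time. The greedy algorithm is a 4-approximation, and no smaller constant is achievable unless P = NP [5, 8].

In Min Latency Set Cover, a set is covered only by its last element. This problem is equivalent to single machine scheduling with precedence constraints [15] and has a 2-approximation [9]. The factor 2 is best possible under a variant of the Unique Games Conjecture [4].

Azar, Gamzu and Yin [1] unified the two problems by giving each set $S$ a requirement $\kappa(S)\in\{1,\dots,|S|\}$ and covering $S$ at its $\kappa(S)$-th element. The first constant approximation for this Generalized Min Sum Set Cover problem is due to Bansal, Gupta and Krishnaswamy [3], who added knapsack cover inequalities [7] to a time-indexed LP. Their ratio of 485 was lowered to 28 [14], 12.4 [10], 4.642 [2] and 4.509 [6]. A recent preprint of Sheng, Xu and Zhang [13] reaches 4.

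This paper concerns the preemptive version, introduced by Im, Sviridenko and van der Zwaan [10]. A *schedule* consists of measurable functions $x_e:[0,n]\to\{0,1\}$, $e\in[n]$, such that $\sum_e x_e(\tau)=1$ for every $\tau$ and $\int_0^n x_e(\tau)\,d\tau=1$ for every $e$. The *cover time* of $S$ is

$$\mathrm{cov}(S)=\min\Big\{t\ :\ \sum_{e\in S}\int_0^t x_e(\tau)\,d\tau\ \ge\ \kappa(S)\Big\}.$$

Partially processed elements count towards the requirement, and cover times can be fractional. Given rational weights $w_S\ge0$, we wish to minimize $\sum_{S\in\mathcal S}w_S\,\mathrm{cov}(S)$.

The main theorem of [10] is a 2-approximation for this problem. As noted there, the hardness result of [4] carries over. The proof introduces a configuration LP with exponentially many variables and shows, through the intersection of two matroids, that it is a relaxation. The LP is solved through its dual by the ellipsoid method, with minimum cost flows as the separation oracle. The solution is rounded by the random stretching of Schulz and Skutella [12], which is then derandomized. We know of no other proof.

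### 1.1 Our Results

We reprove this theorem in full, with the exact factor 2, arbitrary requirements, non-negative weights and a deterministic algorithm. The only outside result used in the proof is that linear programs can be solved in polynomial time [11].

The idea is as follows. Let $X_{e,t}$ be the amount of element $e$ that the LP has processed by time $t$, and consider

$$2\cdot\frac{X_{e,0}+X_{e,1}+\dots+X_{e,t}}{t+1}.$$

The average of $0,1,\dots,t$ is $t/2$, so these amounts sum to at most $t$ and can be processed by time $t$. At twice its LP cover time, a set has on average been at least half covered, so after doubling it is fully covered. This bound holds for all sets in one schedule, whereas [10] bounds each cover time in expectation.

The ingredients come from earlier work.

- The LP is that of [3]. Our way of writing its covering constraints also appears in [13].
- Bansal, Batra, Farhadi and Tetali [2] introduced the method of applying a linear map, or *kernel*, to the LP solution, and of passing the knapsack cover inequalities through it.
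- The doubled average is the case $\alpha=2$ of the kernel $\alpha t'/(t(t+1))$ of Bhangale and Zhang [6]. They combine this kernel with randomized rounding to get a 2-approximation for Min Latency Set Cover, and their work is the closest to our rounding step.

Our contribution is the observation that, in the preemptive problem, capping the output of this kernel already gives a 2-approximate schedule for arbitrary requirements. We also give a direct proof that the LP is a relaxation. We do not reprove the results of [10] on non-preemptive schedules or on the configuration LP itself.

### 1.2 Organization

Section 2 contains the whole proof. We state the LP, show that it is a relaxation, write it in polynomial size, and round it. Section 3, on which the proof does not depend, relates the LP and the rounding to their predecessors and shows that the analysis is tight.

## 2 2-Approximation for Preemptive Generalized Min Sum Set Cover

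In this section we prove the main theorem of [10] in the following form.

**Theorem 1** *Preemptive Generalized Min Sum Set Cover, with arbitrary requirements $\kappa(S)\in\{1,\dots,|S|\}$ and non-negative rational weights, has a deterministic polynomial time 2-approximation algorithm.*

### 2.1 Time-indexed LP

For each $t\in\{0,\dots,n-1\}$ we have variables $X_{e,t}\in[0,1]$ and $z_{S,t}\in[0,1]$. The first is the amount of $e$ processed by time $t$, and the second is the extent to which $S$ is covered at that time. For integers $t\ge n$ we define the constants $X_{e,t}=z_{S,t}=1$. The *LP cover time* of $S$ is

$$C_S^{LP}=\sum_{t\ge0}(1-z_{S,t})=\sum_{t=0}^{n-1}(1-z_{S,t}).$$

The program $\mathsf{LP}$ minimizes $\sum_{S}w_S\,C^{LP}_S$ subject to the following constraints for $0\le t<n$.

$$\sum_{e\in[n]}X_{e,t}=t, \tag{1}$$

$$X_{e,t}\le X_{e,t+1}\qquad\forall\, e\in[n], \tag{2}$$

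$$\sum_{e\in S}\min\{X_{e,t},\,z_{S,t}\}\ \ge\ \kappa(S)\,z_{S,t}\qquad\forall\, S\in\mathcal S. \tag{3}$$

For $t\ge n$, constraints (2) and (3) hold automatically, and (1) holds with "$\le$". At $t=0$, constraint (1) gives $X_{e,0}=0$, and then (3) gives $z_{S,0}=0$. In particular, $1\le C^{LP}_S\le n$.

### 2.2 Validity of the LP

**Lemma 1** *For every schedule there is a feasible solution of $\mathsf{LP}$ with $C_S^{LP}=\mathrm{cov}(S)$ for all $S\in\mathcal S$.*

*Proof* Let $X_{e,t}=\int_0^t x_e(\tau)\,d\tau$. These values satisfy (1) and (2). Let $1-z_{S,t}$ be the length of $[t,t+1]\cap[0,\mathrm{cov}(S)]$. These lengths sum to $\mathrm{cov}(S)$, so $C_S^{LP}=\mathrm{cov}(S)$.

To verify (3), write $\kappa=\kappa(S)$ and $z=z_{S,t}$. We may assume $z>0$. Then $S$ is covered by time $t+(1-z)$, and since the machine works at unit rate,

$$\sum_{e\in S}X_{e,t}\ \ge\ \kappa-(1-z).$$

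If at least $\kappa$ terms of this sum exceed $z$, then (3) is immediate. Otherwise, capping the terms at $z$ lowers at most $\kappa-1$ of them, each by at most $1-z$. Hence

$$\sum_{e\in S}\min\{X_{e,t},z\}\ \ge\ \kappa-(1-z)-(\kappa-1)(1-z)\ =\ \kappa z. \qquad\square$$

### 2.3 Solving the LP

Replace each minimum in (3) by a new variable $v_{e,S,t}$ with $v_{e,S,t}\le X_{e,t}$ and $v_{e,S,t}\le z_{S,t}$. This gives an equivalent linear program with $O(n^2m)$ variables and constraints. An optimal rational solution can therefore be found in deterministic polynomial time [11].

### 2.4 Rounding procedure

Let $(X,z)$ be a feasible solution. For $e\in[n]$ and $t=0,\dots,2n-1$, define

$$Y_{e,t}=\min\Big\{1,\ \frac{2}{t+1}\sum_{s=0}^{t}X_{e,s}\Big\}. \tag{4}$$

The schedule $\sigma$ runs in rounds $t=1,\dots,2n-1$, with no idle time. In round $t$ it processes the elements one after another, each element $e$ for $Y_{e,t}-Y_{e,t-1}$ time units.

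**Lemma 2** *The schedule $\sigma$ is feasible. By time $t\in\{1,\dots,2n-1\}$ it has processed at least $Y_{e,t}$ units of every element $e$.*

*Proof* By (2), the sequence $X_{e,0},X_{e,1},\dots$ is non-decreasing, and hence so are its running averages. Thus $Y_{e,t}\ge Y_{e,t-1}$. We have $Y_{e,0}=0$, and $Y_{e,2n-1}=1$ because $X_{e,s}=1$ for $s=n,\dots,2n-1$. So each element is processed for exactly one unit, and $\sigma$ fills $[0,n]$. By (1), round $t$ ends at time

$$\sum_{e\in[n]}Y_{e,t}\ \le\ \frac{2}{t+1}\sum_{s=0}^{t}s\ =\ t. \qquad\square$$

**Lemma 3** *In $\sigma$, every set $S\in\mathcal S$ has $\mathrm{cov}(S)\le\lceil 2C_S^{LP}\rceil-1<2C_S^{LP}$.*

*Proof* Let $t=\lceil 2C_S^{LP}\rceil-1$, which lies in $\{1,\dots,2n-1\}$. Since $C_S^{LP}\le(t+1)/2$,

$$Z:=\sum_{s=0}^{t}z_{S,s}\ \ge\ t+1-C_S^{LP}\ \ge\ \frac{t+1}{2}.$$

Therefore $2/(t+1)\ge 1/Z$, and for every $e\in S$,

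$$Y_{e,t}\ \ge\ \frac1Z\min\Big\{\sum_{s=0}^{t}z_{S,s},\ \sum_{s=0}^{t}X_{e,s}\Big\}\ \ge\ \frac1Z\sum_{s=0}^{t}\min\{z_{S,s},X_{e,s}\}.$$

Summing over $e\in S$ and applying (3) gives

$$\sum_{e\in S}Y_{e,t}\ \ge\ \frac1Z\sum_{s=0}^{t}\kappa(S)\,z_{S,s}\ =\ \kappa(S).$$

By Lemma 2, $S$ is covered by time $t$. $\square$

*Proof (of Theorem 1)* Solve $\mathsf{LP}$ and output $\sigma$, which has at most $n(2n-1)$ pieces and is computed from (4) in polynomial time. The schedule is feasible by Lemma 2. By Lemma 3, its cost is at most twice the optimal value of $\mathsf{LP}$. By Lemma 1, that value is at most the cost of any schedule. $\square$

## 3 Comparison with the previous LP and rounding in [3, 6, 10]

We first identify our LP. The relaxation $\mathsf{LP}_{\mathsf{BGK}}$ of [3] has a doubly stochastic matrix $(x_{e,t})_{e,t\in[n]}$ and variables $z'_{S,t}\in[0,1]$ for $t\in[n]$. It minimizes $\sum_S w_S\sum_{t\in[n]}(1-z'_{S,t})$ subject to the knapsack cover inequalities

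$$\sum_{e\in S\setminus A}\ \sum_{t'<t}x_{e,t'}\ \ge\ (\kappa(S)-|A|)\,z'_{S,t}\qquad\forall\, S\in\mathcal S,\ A\subseteq S,\ t\in[n]. \tag{5}$$

**Proposition 1** *$\mathsf{LP}$ and $\mathsf{LP}_{\mathsf{BGK}}$ coincide up to a change of variables.*

*Proof* Put $x_{e,t}=X_{e,t}-X_{e,t-1}$ and $z'_{S,t}=z_{S,t-1}$. The objectives agree. Given $X_{e,0}=0$ and $X_{e,n}=1$, constraints (1) and (2) say that $x$ is doubly stochastic. Finally, (3) and (5) are equivalent because

$$\sum_{e\in S}\min\{X_{e,t},z\}=\min_{A\subseteq S}\Big(|A|\,z+\sum_{e\in S\setminus A}X_{e,t}\Big). \qquad\square$$

That $\mathsf{LP}_{\mathsf{BGK}}$ is a relaxation of the preemptive problem is already stated in [10, Proposition 4]. The argument given there selects $\kappa(S)$ elements of $S$ that are finished by time $\mathrm{cov}(S)$, and such elements need not exist. For example, take $S=\{a,b\}$ with $\kappa(S)=1$, and process half of each element by time 1. Lemma 1 proves the statement without this step.

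The next proposition shows that no rounding can do better against this LP. Its instance is taken from [10, Proposition 5].

**Proposition 2** *Over all instances with some positive weight, the supremum of the ratio between the preemptive optimum and the value of $\mathsf{LP}$ is exactly 2.*

*Proof* Lemmas 2 and 3 give the upper bound. For the lower bound, take the single set $S=[n]$ with $\kappa(S)=n$ and $w_S=1$. Every schedule covers it at time $n$. The solution $X_{e,t}=z_{S,t}=t/n$ is feasible and has $C_S^{LP}=(n+1)/2$. The ratio is thus at least $2n/(n+1)$, which tends to 2. $\square$

We now turn to the rounding. Before capping, the quantity in (4) equals

$$\sum_{t'=1}^{t}\frac{2(t+1-t')}{t+1}\,x_{e,t'}\ =\ \sum_{u=1}^{t}\ \sum_{t'=1}^{u}\frac{2t'}{u(u+1)}\,x_{e,t'},$$

where $x_{e,t'}=0$ for $t'>n$. This is the cumulative output of the kernel of [6].

The same quantity is related to the random stretching in [10, 12]. Let $X_e(\tau)$ be the progress of $e$ in a continuous schedule. Stretching by $1/\lambda$ turns the progress at time $t$ into $X_e(\lambda t)/\lambda$. If $\lambda$ has density $2\lambda$ on $(0,1]$, as in [10], then the expected progress is

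$$\int_0^1\frac{X_e(\lambda t)}{\lambda}\,2\lambda\,d\lambda\ =\ \frac2t\int_0^t X_e(\tau)\,d\tau .$$

So (4) is a discrete form of the *mean* stretched schedule, capped at one. The rounding in [10] caps each stretched schedule and averages the cover times. We average first and cap afterwards, which removes the randomness.

## References

Numbered statements of [10] refer to its authors' manuscript.

1. Yossi Azar, Iftah Gamzu, and Xiaoxin Yin. Multiple intents re-ranking. In *STOC*, pages 669–678, 2009.
2. Nikhil Bansal, Jatin Batra, Majid Farhadi, and Prasad Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *SODA*, 2021. arXiv:2007.09172.
3. Nikhil Bansal, Anupam Gupta, and Ravishankar Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. In *SODA*, pages 1539–1545, 2010.
4. Nikhil Bansal and Subhash Khot. Optimal long code test with one free bit. In *FOCS*, pages 453–462, 2009.
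5. Amotz Bar-Noy, Mihir Bellare, Magnús M. Halldórsson, Hadas Shachnai, and Tami Tamir. On chromatic sums and distributed resource allocation. *Information and Computation*, 140(2):183–202, 1998.
6. Amey Bhangale and Yezhou Zhang. A 4.509-approximation algorithm for generalized min sum set cover. In *ICALP*, LIPIcs 374, article 29, 2026. arXiv:2605.10031.
7. Robert D. Carr, Lisa K. Fleischer, Vitus J. Leung, and Cynthia A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, pages 106–115, 2000.
8. Uriel Feige, László Lovász, and Prasad Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.
9. Leslie A. Hall, Andreas S. Schulz, David B. Shmoys, and Joel Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22(3):513–544, 1997.
10. Sungjin Im, Maxim Sviridenko, and Ruben van der Zwaan. Preemptive and non-preemptive generalized min sum set cover. *Mathematical Programming*, 145:377–401, 2014.
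11. Leonid G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.
12. Andreas S. Schulz and Martin Skutella. Random-based scheduling: New approximations and LP lower bounds. In *RANDOM*, pages 119–133, 1997.
13. Xiaoyu Sheng, Chenyang Xu, and Ruilong Zhang. A tight 4-approximation for generalized min-sum set cover via bidirectional kernel rounding. Preprint, arXiv:2612.46663.
14. Martin Skutella and David P. Williamson. A note on the generalized min-sum set cover problem. *Operations Research Letters*, 39(6):433–436, 2011.
15. Gerhard J. Woeginger. On the approximability of average completion time scheduling under precedence constraints. *Discrete Applied Mathematics*, 131(1):237–252, 2003.
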